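# Approximation schemes for the $S$-labeling problem on all graph classes excluding an induced minor

Claude

*Autonomous unpublished manuscript*

## Abstract

The $S$-labeling problem, also known as minimum sum vertex cover, asks for a numbering of the nodes of a graph that minimizes the sum, over all edges, of the smaller label of the two end-nodes. To the best of our knowledge, no approximation scheme for it has been published, even for trees.

We give a deterministic efficient polynomial-time approximation scheme (EPTAS) for every class of simple, unweighted graphs that excludes a fixed graph as an induced minor. This covers planar, minor-free, chordal, string and $P_t$-free graphs.

We also show that, unless P = NP, this condition is the exact boundary for four families of classes: those closed under induced minors, those closed under topological minors, those defined by finitely many forbidden subgraphs, and those defined by one forbidden induced subgraph $H$. In the last case we determine the exact complexity as well. The problem is polynomial if $H$ is an induced subgraph of $P_3$ or $P_1+P_2$, NP-hard with an EPTAS if $H$ is any other disjoint union of paths, and APX-hard otherwise.

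## 1. Introduction and motivation

In a graph labeling problem, the nodes of a graph are numbered so as to optimize a function of the labels. Most such problems are hard in general, and a basic question is which structural properties of the graph make them tractable. We study this question for the following problem.

**Definition 1 (The $S$-labeling problem, $S$-LP).** A *labeling* of a graph $G=(V,E)$ is a bijection $\phi:V\to\{1,\dots,|V|\}$. For $e=\{u,v\}$ write $\phi(e)=\min\{\phi(u),\phi(v)\}$. For $F\subseteq E$ let $SL_\phi(F)=\sum_{e\in F}\phi(e)$ and $SL^*(F)=\min_\phi SL_\phi(F)$. The task is to find a labeling that attains $SL^*(G):=SL^*(E)$.

All graphs are simple and unweighted. An *induced minor* of $G$ is obtained by deleting nodes and contracting edges. A class *excludes an induced minor* if some fixed graph is an induced minor of none of its members. A graph is *$H$-free* if it has no induced subgraph isomorphic to $H$. We write $P_t$ for the path on $t$ nodes and $+$ for disjoint union.

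An *EPTAS* computes a $(1+\varepsilon)$-approximation in time $f(\varepsilon)|V|^{O(1)}$. By *APX-hard* we mean that approximation within some constant factor larger than one is NP-hard.

The $S$-LP was introduced under this name by Vialette [24], and it is NP-hard on planar subcubic graphs. Feige, Lovász and Tetali [10] studied the same problem as *min sum vertex cover*, proved it APX-hard, and gave a 2-approximation. The best published ratio for general graphs is $16/9$ [4], and ratios below $1.0748$ are ruled out under the Unique Games Conjecture [23].

Polynomial-time algorithms are known for caterpillars and split graphs [11, 19] and for perfect $n$-ary trees [21]. Parameterized algorithms are given in [2, 3]. Sinnl [21] developed integer programming approaches, pointed out that the complexity is unknown for many graph classes, and asked for further tractable ones.

The work closest to ours is that of Biniaz et al. [5]. They solve the problem on minor-free graphs in time $2^{O(\sqrt n\log n)}$. They also obtain a ratio of at most $(\sqrt\Delta+1)/2$ for maximum degree $\Delta$ when a minimum vertex cover is available. On subcubic trees their ratio is $4/3$.

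**Contribution and paper outline.** In Section 2 we give an EPTAS for every class that excludes an induced minor (Theorem 1). Such classes may be sparse, dense, or a mixture of both. They include all proper minor-closed classes, the chordal graphs, the $P_t$-free graphs, and the string graphs, and hence also interval, circle and disk graphs.

The main idea is to use the greedy labeling to split the instance into blocks. In each block we can afford an additive error measured against the maximum degree $\Delta$ of that block. It then suffices to cut the block into pieces with $O(\Delta)$ nodes, and at this accuracy each piece can be treated as a dense graph.

The scheme builds on the separator theorem of Korhonen and Lokshtanov [15], recursive separation as in Lipton and Tarjan [16], weak regularity [13], and the shifted geometric partition of the time axis that Sitters [22] used for latency problems. Sparse and dense techniques were unified for Max-CSPs in [20], and approximation schemes for node deletion problems on induced-minor-free graphs are studied in [17].

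In Section 3 we prove APX-hardness for long subdivisions of cubic graphs with added isolated edges, and for line graphs. We also prove NP-hardness for cographs and for complements of bipartite graphs without 4-cycles. In Section 4 we derive the two classifications stated in the abstract (Theorems 6 and 7). Section 5 lists open questions.

## 2. An approximation scheme for the $S$-LP

The scheme needs only the following property.

**Definition 2.** A class $\mathcal C$ closed under induced subgraphs is *separable* if there are constants $c>0$ and $0<\delta\le1$ such that the following holds. Every graph in $\mathcal C$ with $n\ge2$ nodes and maximum degree $\Delta$ has a set of at most $c\Delta^\delta n^{1-\delta}$ nodes whose deletion leaves components with at most $2n/3$ nodes.

By [15, Theorem 1.1], a graph with $m$ edges and no induced minor $H$ has such a set of size $O_H(\sqrt m)$. Since $m\le\Delta n$, the graphs with no induced minor $H$ form a separable class with $\delta=1/2$.

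Throughout this section $\mathcal C$ is a fixed separable class, and constants may depend on it. We use three further published results.

- **Greedy labeling [10].** Repeatedly give the smallest unused label to a node of maximum degree in the remaining graph, and delete that node. The resulting labeling has value at most $4\,SL^*(G)$.
- **Cheeger's inequality [1].** For a graph with $s$ nodes and maximum degree at most $\Delta$, let $h$ be the minimum of $|\partial S|/|S|$ over $0<|S|\le s/2$. Here $\partial S$ is the set of edges leaving $S$. A set with $0<|S|\le s/2$ and $|\partial S|\le3\sqrt{\Delta h}\,|S|$ can be found in polynomial time. (An exact eigenvector gives the constant 2.)
- **Weak regularity [13, 7].** For every $\eta>0$, the nodes of an $s$-node graph can be partitioned into $O_\eta(1)$ classes, in deterministic time $O_\eta(s^{O(1)})$, with the following property. If two node sets have equally many nodes in each class, then the numbers of edges they induce differ by at most $\eta s^2$.

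### 2.1 Pieces of size proportional to the degree

**Lemma 1.** *For every $\eta>0$ there is a constant $R$ with the following property. Given $G\in\mathcal C$ and a bound $\Delta\ge1$ on its maximum degree, one can partition $V$ in polynomial time into pieces of at most $R\Delta$ nodes, so that at most $\eta\Delta|V|$ edges join different pieces.*

*Proof.* Take $R\ge1$ and start with the single piece $V$. Suppose a piece $U$ has $s>R\Delta$ nodes, and let $Z$ be a separator of $G[U]$ as in Definition 2.

The components of $G[U]-Z$ and the single nodes of $Z$ each have size at most $2s/3$. They can therefore be grouped into two sets of at least $s/3$ nodes each. At most $\Delta|Z|$ edges join these two sets, so $G[U]$ has $h\le3c\Delta(\Delta/s)^\delta$.

By Cheeger's inequality we find $S\subset U$ with $0<|S|\le s/2$ and with at most
$$3\sqrt{3c}\,\Delta(\Delta/s)^{\delta/2}\,|S|$$
edges to $U\setminus S$. Split $U$ into $S$ and $U\setminus S$, charge the cut edges evenly to the nodes of $S$, and repeat.

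Whenever a node is charged, its piece shrinks by a factor of at least two. Its total charge is thus at most $3\sqrt{3c}\,\Delta R^{-\delta/2}/(1-2^{-\delta/2})$. This is at most $\eta\Delta$ for large $R$. ∎

### 2.2 Covering edges by nested sets

For $F\subseteq E$ and $S\subseteq V$, let $\operatorname{cov}_F(S)$ be the number of edges of $F$ with an end-node in $S$. The *value* of a chain $S_1\subseteq\dots\subseteq S_p$ is $\sum_i\operatorname{cov}_F(S_i)$.

**Lemma 2.** *Let $G\in\mathcal C$ have maximum degree at most $\Delta$, where $\Delta\ge1$. Let $F\subseteq E$, $W\subseteq V$, $\eta>0$ and integers $b_1,\dots,b_p\ge0$ be given. Call a chain $S_1\subseteq\dots\subseteq S_p\subseteq W$ feasible if $|S_i|\le b_i$ for all $i$. In time $f(p,\eta)|V|^{O(1)}$ one can find a feasible chain whose value is within $\eta\Delta|W|$ of the maximum.*

*Proof.* Let $\theta=1/\lceil5p/\eta\rceil$. Apply Lemma 1 to $G[W]$ with parameter $\theta$, obtaining pieces $P$ with $|P|\le R\Delta$. For every $S\subseteq W$,
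$$0\le\sum_P\operatorname{cov}_F(S\cap P)-\operatorname{cov}_F(S)\le\theta\Delta|W|,\tag{1}$$
because only edges between different pieces can be counted twice.

*A bounded list of chains for each piece.* Apply weak regularity with parameter $\theta/R$ to the graph on $P$ formed by the edges of $F$ inside $P$. The error is at most $\theta|P|^2/R\le\theta\Delta|P|$. Split each class into at most $1+1/\theta$ *cells*, so that the $F$-degrees within a cell differ by at most $\theta\Delta$.

The number $\operatorname{cov}_F(S)$ is the sum of the $F$-degrees in $S$ minus the number of edges of $F$ inside $S$. Hence it differs by at most $2\theta\Delta|P|$ between two subsets of $P$ with equally many nodes in each cell.

Fix an order on each cell. Call a subset of $P$ *standard* if it meets each cell $U$ in the first $\lfloor a_U\theta|U|\rfloor$ nodes of $U$, for some integer $0\le a_U\le1/\theta$. For $S\subseteq P$, let $\bar S$ be the standard set obtained by choosing each $a_U$ as large as possible subject to $|\bar S\cap U|\le|S\cap U|$. The map $S\mapsto\bar S$ preserves inclusion.

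If $a_U=1/\theta$, both $S$ and $\bar S$ contain $U$. Otherwise $|S\cap U|\le(a_U+1)\theta|U|-1$ and $|\bar S\cap U|>a_U\theta|U|-1$. In both cases the two counts differ by at most $\theta|U|$. Adding at most $\theta|P|$ nodes to $\bar S$ thus gives a set with the same cell counts as $S$. It follows that
$$|\bar S|\le|S|,\qquad\operatorname{cov}_F(\bar S)\ge\operatorname{cov}_F(S)-3\theta\Delta|P|.\tag{2}$$
Let $\mathcal L_P$ be the list of all chains of $p$ standard subsets of $P$. Its length is bounded in terms of $p$ and $\eta$.

*Choosing from the lists.* A *selection* takes one chain from each list such that the termwise union is feasible. Its *score* is the sum of the values of the chosen chains. Let $z^*$ be the maximum value of a feasible chain. By (1) and (2), some selection has score at least $z^*-3p\theta\Delta|W|$.

We now proceed as for multidimensional knapsack [12]. At most $p/\theta$ pieces have more than $\theta|W|/p$ nodes, and we enumerate all choices for these. For each choice, we maximize the score over the other pieces by a linear program. It has variables $x_{P,\sigma}\ge0$ for $\sigma\in\mathcal L_P$, one equation $\sum_\sigma x_{P,\sigma}=1$ per piece, and $p$ size constraints.

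In a basic optimal solution, at most $p$ pieces have more than one positive variable. Give these pieces the chain of empty sets. This preserves feasibility and lowers the score by at most $p\cdot p\Delta\cdot\theta|W|/p$.

The best selection found in this way has score at least $z^*-4p\theta\Delta|W|$. By (1), its union has value at least $z^*-5p\theta\Delta|W|\ge z^*-\eta\Delta|W|$. ∎

### 2.3 Solving one block

**Lemma 3.** *Let $G\in\mathcal C$ have maximum degree at most $\Delta$. Let $X\subseteq V$ with $|X|=k$, and let $F$ be the set of edges with an end-node in $X$. For every $\eta>0$, one can find in time $f(\eta)|V|^{O(1)}$ a labeling $\psi$ with*
$$SL_\psi(F)\le SL^*(F)+\eta\Delta k^2.$$

*Proof.* We may assume $F\ne\emptyset$. We have $|F|\le\Delta k$, and labeling $X$ first shows that $SL^*(F)\le\Delta k^2$. Put
$$N=\lceil6/\eta\rceil,\qquad p=N^2,\qquad g=\lceil k/N\rceil\le k,\qquad b_i=ig.$$

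Fix an optimal labeling for $F$, and let $u(t)$ be the number of edges of $F$ not covered by its first $t$ nodes. As $u$ is non-increasing,
$$SL^*(F)=\sum_{t\ge0}u(t)\ge|F|+g\sum_{i=1}^pu(ig).\tag{3}$$

Let $W$ be the set of nodes with $F$-degree at least $\Delta/N^5$. Then $|W|\le2N^5k$. Intersecting the first $ig$ nodes of the optimal labeling with $W$, for $i=1,\dots,p$, gives a feasible chain. Each of its $p$ sets loses at most $pk$ nodes in the intersection. The value therefore drops by at most $p^2k\Delta/N^5=\Delta k/N$.

Apply Lemma 2 with parameter $1/(2N^6)$, so that its error is also at most $\Delta k/N$. Let $S_1\subseteq\dots\subseteq S_p$ be the resulting chain, and put $w_i=|F|-\operatorname{cov}_F(S_i)$. By (3) and $g\le k$,
$$g\sum_{i=1}^pw_i\le SL^*(F)-|F|+2\Delta k^2/N.\tag{4}$$

Let $\psi$ label $S_1$ first, then $S_2\setminus S_1$, and so on, then $X\setminus S_p$, and finally the remaining nodes. After $ig$ labels at most $w_i$ edges of $F$ are uncovered, and after $pg+k$ labels none is. Moreover $kw_p\le(k/p)\sum_iw_i\le(g/N)\sum_iw_i$. With (4), this gives
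$$\begin{aligned}SL_\psi(F)&\le g|F|+g\sum_iw_i+kw_p\\&\le(g-1)|F|+\Big(1+\frac1N\Big)\Big(SL^*(F)+\frac{2\Delta k^2}N\Big)\\&\le SL^*(F)+6\Delta k^2/N.\end{aligned}$$
The last step uses $g-1<k/N$ and $SL^*(F)\le\Delta k^2$. ∎

### 2.4 The complete scheme

Algorithm 1 uses the greedy labeling to partition the edges into blocks. The solution of a block may use any node of the remaining graph, so it is free to depart from the greedy order.

> **Algorithm 1: Approximation scheme for the $S$-LP**
>
> **input:** a graph $G\in\mathcal C$ with $n$ nodes, and $\varepsilon>0$
> **output:** a labeling of $G$
>
> 1. Set $K=\lceil49/\varepsilon\rceil$ and $q=K^2$.
> 2. Compute a greedy labeling $\gamma$. Let $v_i$ be the node with label $i$, and let $G_i=G[\{v_i,\dots,v_n\}]$.
> 3. For each $r\in\{0,\dots,q-1\}$:
>    - (a) Let $1=L_0<L_1<\cdots$ list the number 1 and the powers $2^a$ with $a\ge1$ and $a\equiv r\pmod q$.
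>    - (b) For each $j$ with $L_j\le n$, let $X_j=\{v_i:L_j\le i<L_{j+1}\}$ and $F_j=\{e:L_j\le\gamma(e)<L_{j+1}\}$. Apply Lemma 3 to $G_{L_j}$ and $X_j$ with $\eta=4^{-q}/K$, obtaining $\psi_j$.
>    - (c) Let $\Lambda_j$ be the list of the first $K|X_j|$ nodes of $\psi_j$ (all of them, if there are fewer), followed by $X_j$.
>    - (d) Concatenate $\Lambda_0,\Lambda_1,\dots$ and keep only the first occurrence of each node. This gives a labeling $\phi_r$.
> 4. Return the best of the labelings $\phi_r$.

**Theorem 1.** *On every separable class, and in particular on every class that excludes an induced minor, Algorithm 1 returns a labeling of value at most $(1+\varepsilon)SL^*(G)$ in deterministic time $f(\varepsilon)n^{O(1)}$.*

*Proof.* The algorithm calls Lemma 3 at most $qn$ times, which gives the running time. Let $d_i$ be the degree of $v_i$ in $G_i$. This is the maximum degree of $G_i$, so $d_1\ge d_2\ge\cdots$. The greedy value satisfies
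$$z:=\sum_{e\in E}\gamma(e)=\sum_iid_i\le4\,SL^*(G).$$

*The blocks.* Fix $r$. The set $F_j$ consists exactly of the edges of $G_{L_j}$ with an end-node in $X_j$, and $|X_j|\le2^qL_j$. The error of Lemma 3 in block $j$ is therefore at most $d_{L_j}L_j^2/K$.

The intervals $(L_j/2,L_j]$ are disjoint, and $\sum_{L/2<i\le L}id_i\ge d_LL^2/4$ for every $L\le n$. Hence these errors add up to at most $4z/K$.

Restricting an optimal order of $G$ to $G_{L_j}$ increases no label, and the sets $F_j$ partition $E$. The optima of the blocks thus add up to at most $SL^*(G)$. We conclude that
$$\sum_jSL_{\psi_j}(F_j)\le SL^*(G)+4z/K.\tag{5}$$

*The concatenation.* Let $e\in F_j$. If $\psi_j(e)\le K|X_j|$, an end-node of $e$ appears in $\Lambda_j$ at position $\psi_j(e)$. Otherwise one appears by position $(K+1)|X_j|\le(1+1/K)\psi_j(e)$. The lists before $\Lambda_j$ have total length at most $(K+1)(L_j-1)$. Thus
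$$\phi_r(e)\le(1+1/K)\,\psi_j(e)+(K+1)(L_j-1).\tag{6}$$

*The choice of $r$.* Write $L^r(e)$ for the number $L_j$ in (6). For a fixed edge $e$ and varying $r$, the values $L^r(e)$ that exceed one are distinct powers of two, each at most $\gamma(e)$. So $\sum_r(L^r(e)-1)\le2\gamma(e)$. For some $r$, therefore,
$$(K+1)\sum_e(L^r(e)-1)\le\frac{2(K+1)z}{q}\le\frac{4z}K.$$
For this $r$, inequalities (5) and (6) give
$$SL_{\phi_r}(E)\le\Big[\Big(1+\frac1K\Big)\Big(1+\frac{16}K\Big)+\frac{16}K\Big]SL^*(G)\le\Big(1+\frac{49}K\Big)SL^*(G).\qquad∎$$

## 3. Hardness for special classes of graphs

An *assignment* gives each edge to one of its end-nodes. The *load* $d(v)$ is the number of edges given to $v$. The *profile* is the vector $\mathbf t=(t_\ell)_{\ell\ge1}$ with $t_\ell=|\{v:d(v)\ge\ell\}|$. A labeling *induces* the assignment that gives each edge to its end-node with the smaller label. The next lemma is a quadratic form of the description by right degrees used in [2, 5].

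**Lemma 4.** *We have $2SL^*(G)=|E|+\min\|\mathbf t\|^2$, where the norm is Euclidean. The minimum may be taken over all assignments, or only over those induced by labelings.*

*Proof.* For the assignment induced by $\phi$,
$$SL_\phi(E)=\sum_v\phi(v)d(v)=\sum_{\ell\ge1}\ \sum_{v:\,d(v)\ge\ell}\phi(v)\ge\sum_{\ell\ge1}\binom{t_\ell+1}2.$$
Conversely, given any assignment, label the nodes by non-increasing load. Then $SL_\phi(E)\le\sum_v\phi(v)d(v)=\sum_\ell\binom{t_\ell+1}2$. Finally, $\sum_\ell t_\ell=|E|$. ∎

For a non-increasing vector $\mathbf p$, the function $f_{\mathbf p}(d)=p_1+\dots+p_d$ is concave, and $\langle\mathbf p,\mathbf t\rangle=\sum_vf_{\mathbf p}(d(v))$. Expanding the square shows that
$$\langle\mathbf p,\mathbf t\rangle\ge\|\mathbf p\|^2\quad\Longrightarrow\quad\|\mathbf t\|^2\ge\|\mathbf p\|^2+\|\mathbf t-\mathbf p\|^2.\tag{7}$$

### 3.1 Subdivided cubic graphs

**Theorem 2.** *For every fixed $k\ge0$, the $S$-LP is APX-hard on the graphs obtained from a cubic graph by subdividing each edge $2k$ times and adding isolated edges.*

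*Proof.* It is NP-hard to estimate the vertex cover number $\tau(Q)$ of a cubic graph $Q$ within some constant factor larger than one [6]. Let $Q$ have $s$ nodes, so that $\tau(Q)\ge s/2$. Subdividing an edge twice raises the vertex cover number by one. The subdivided graph thus has $n'=(1+3k)s$ nodes and vertex cover number $\tau'=\tau(Q)+3ks/2$.

Obtain $G$ by adding $M=Cn'$ isolated edges, where $C$ is a large integer constant. The nodes with positive load form a vertex cover, so the minimum of $t_1$ is $M+\tau'$. Also $t_2,t_3\le n'$, $t_4=0$ and $|E|\le3(M+\tau')$. By Lemma 4,
$$M+\tau'\le\sqrt{2SL^*(G)}\le M+\tau'+n'/C+3/2.$$
A $(1+C^{-2})$-approximation of $SL^*(G)$ therefore determines $\tau'$, and hence $\tau(Q)$, up to an additive error of $4n'/C+3$. For large $C$ and $s$, this is an arbitrarily small fraction of $\tau(Q)$. ∎

### 3.2 Line graphs

A *ranking* of a graph $Q$ chooses, for each node $x$, a bijection $r_x$ from the edges at $x$ to $\{0,\dots,\deg(x)-1\}$. An edge $e=\{x,y\}$ is a *conflict* if $r_x(e)\ne r_y(e)$. Otherwise the common value is its *rank*. The gadgets below are in the spirit of those used for minimum sum edge coloring [18].

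**Theorem 3.** *The $S$-LP is APX-hard on line graphs of subcubic graphs.*

*Proof.* Consider 3-CNF formulas in which each variable occurs five times. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every truth assignment violates at least an $\varepsilon_0$-fraction of the clauses [9]. We first turn such a formula into a subcubic graph $Q$. In describing a gadget, we assume that it contains no conflict.

*Switches.* An *$ab$-switch* is a node with two outer edges that must have ranks $a$ and $b$, in either order. There are three kinds.

- A 01-switch has no further edge.
- A 12-switch also has a pendant edge, which must have rank 0.
- A 02-switch also has a pendant path with two edges, which must have ranks 1 and 0.

A *core* is a node of degree three adjacent to one switch of each kind. Its edges to the 01-, 12- and 02-switch have ranks $(0,1,2)$ or $(1,2,0)$. We call these its two *states*. The only condition imposed by a switch shared by two cores is that their states differ.

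*Variables.* For each variable take a row of 32 cores. Consecutive cores share a switch, and the kinds of these switches repeat in the order 01, 12, 02. Give each core private switches of the kinds it lacks. The second outer edge of a private switch is an *output*.

The states alternate along the row, and the two possible patterns encode the truth value. An output of kind 01 or 02 has rank 0 in exactly one state of its core. Among the 30 inner cores, each combination of parity and private kind occurs five times. Hence each literal has at least five outputs of kind 01, and at least five of kind 02, that have rank 0 exactly when the literal is false.

*Clauses.* For each clause take a node $y$ with neighbors $y_1,y_2,y_3$. Attach to $y_i$ an unused output of the $i$-th literal, of kind 01 for $i=1,2$ and of kind 02 for $i=3$. Also attach to each $y_i$ a *loose* edge, which has no second end-node yet.

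If the three outputs have ranks $c_1,c_2,c_3$, the edges $\{y,y_i\}$ need distinct ranks, with the $i$-th different from $c_i$. By Hall's theorem, this is possible exactly when the $c_i$ are not all equal. They are all equal only if they are all 0, that is, if the clause is false. The loose edges take the remaining ranks.

Unused outputs are also loose edges. Take two copies of the whole construction, and merge each loose edge with its counterpart into a single edge. The result is a simple subcubic graph $Q$ of linear size.

If the formula is satisfiable, using the same ranks in both copies gives a ranking without conflicts. Conversely, given a ranking, read truth values from the conflict-free variable gadgets of the first copy, counting outputs as part of these gadgets. Set the other variables arbitrarily. A clause can be false only if its own gadget or the gadget of one of its variables has a conflict. Each conflict affects at most five clauses. In the negative case, every ranking therefore has at least $\beta|E(Q)|$ conflicts, for a constant $\beta>0$.

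*Passing to the line graph.* Let $G$ be the line graph of $Q$. It has $n=|E(Q)|$ nodes. A ranking defines an assignment of $G$: a pair of edges meeting at $x$ is given to the one with larger $r_x$. The load of $e=\{x,y\}$ is then $r_x(e)+r_y(e)$. Every assignment induced by a labeling has this form, with $r_x(e)$ equal to the number of edges at $x$ labeled after $e$.

Let $p_\ell$ be half the number of pairs $(x,i)$ with $0\le i<\deg_Q(x)$ and $2i\ge\ell$. This vector is non-increasing and does not depend on the ranking. By concavity,
$$\langle\mathbf p,\mathbf t\rangle=\sum_{e=\{x,y\}}f_{\mathbf p}\big(r_x(e)+r_y(e)\big)\ge\sum_{e=\{x,y\}}\frac{f_{\mathbf p}(2r_x(e))+f_{\mathbf p}(2r_y(e))}2=\|\mathbf p\|^2.$$
A ranking without conflicts has $\mathbf t=\mathbf p$. In general,
$$\sum_{\ell=1}^4(2\ell-1)(p_\ell-t_\ell)=\sum_{e=\{x,y\}}\big(r_x(e)-r_y(e)\big)^2.$$
By the Cauchy–Schwarz inequality, $\beta n$ conflicts thus force $\|\mathbf t-\mathbf p\|^2\ge\beta^2n^2/84$.

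Put $z_0=|E(G)|+\|\mathbf p\|^2\le6n^2$. By Lemma 4 and (7), we have $2SL^*(G)=z_0$ in the satisfiable case and $2SL^*(G)\ge z_0+\beta^2n^2/84$ in the negative case. ∎

### 3.3 Cographs

Cographs are the $P_4$-free graphs. They are closed under disjoint unions and complete joins.

**Theorem 4.** *The $S$-LP is NP-hard on cographs.*

*Proof.* 3-Partition with distinct integers is strongly NP-complete [14]. After an affine change of the numbers, an instance is a set $X$ of $3\nu$ distinct integers in $[-w,w]$ with sum zero, where $w\ge4$ is polynomially bounded. The question is whether $X$ can be partitioned into triples with sum zero. We may assume that each $x\in X$ lies in some such triple. Put
$$h=2w,\qquad b=4h+3,\qquad q=b+3,\qquad s(x)=h+4+x.$$

*Gadgets.* For each zero-sum triple $T\subseteq X$, take three disjoint stars with $s(x)$ leaves, $x\in T$. They have $3h+12\le b+1$ leaves in total. Add isolated nodes until there are exactly $b+1$ nodes other than the centers. Join this set $A$ of $b+4$ nodes completely to an independent set $B$ of $b$ nodes.

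Let $G_0$ be the disjoint union of these gadgets. It is a cograph of maximum degree at most $2b$.

*Prices.* For $2\le\ell\le2b$ define
$$\pi_\ell=6b+(q-\ell)+b\kappa_\ell,\qquad\kappa_\ell=\begin{cases}1&\ell<q,\\0&\ell=q,\\-1&\ell=q+1,\\-4&\ell>q+1.\end{cases}$$
Let $\pi_1=\pi_2(1+|E(G_0)|)$, and let $\pi_\ell=0$ for $\ell>2b$. Then $\pi_1>\dots>\pi_{2b}>0$. Write $f=f_{\boldsymbol\pi}$, and call $\langle\boldsymbol\pi,\mathbf t\rangle$ the *price* of an assignment.

Over the range $s(x)<\ell\le s(x)+b$, the terms $q-\ell$ sum to $b(h-x)$. The terms $\kappa_\ell$ sum to $(3h+1-x)-1-4(h+x)=-h-5x$. Hence
$$f(s(x)+b)-f(s(x))=6b(b-x).\tag{8}$$

*The cheapest assignments of a gadget.* By the choice of $\pi_1$, the nodes with positive load in a cheapest assignment form a minimum vertex cover. Every vertex cover contains $A$ or $B$, so the unique minimum one consists of $B$ and the three centers. Only the edges between $B$ and the centers remain to be assigned.

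For $u\in B$, let $I_u$ be the set of those $x\in T$ whose center receives its edge to $u$. Then $u$ has load $q+1-|I_u|$. The center of $x$ has load $s(x)+y_x$, where $y_x=|\{u:x\in I_u\}|$. By (8) and strict concavity, the price is at least
$$\sum_{x\in T}f(s(x))+\sum_{u\in B}\Big[f(q+1-|I_u|)+6\sum_{x\in I_u}(b-x)\Big],$$
with equality exactly when every $y_x$ is $0$ or $b$.

We have $(\pi_{q-1},\pi_q,\pi_{q+1})=(7b+1,\,6b,\,5b-1)$. The bracket therefore exceeds $f(q+1)$ by

- $0$, if $I_u=\emptyset$ or $I_u=T$;
- $b+1-6x>0$, if $I_u=\{x\}$;
- $b+1+6x>0$, if $I_u=T\setminus\{x\}$.

So there are exactly two cheapest assignments. In the *off* state, the centers have loads $s(x)$ and the nodes of $B$ have load $q+1$. In the *on* state, these loads are $s(x)+b$ and $q-2$.

*The target profile.* Take the multiset of loads of $G_0$ with all gadgets off. Replace $\nu b$ of the loads $q+1$ by $q-2$. For each $x\in X$, replace one load $s(x)$ by $s(x)+b$. Let $\mathbf t^0$ be the profile of the resulting multiset.

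By (8), the replacements change the price by $\sum_{x\in X}6b(b-x)-18\nu b^2=0$. Thus $\langle\boldsymbol\pi,\mathbf t^0\rangle$ is the minimum price of $G_0$.

Let $\mathbf p=|V(G_0)|\,\boldsymbol\pi$. The vector $\mathbf p-\mathbf t^0$ is non-negative and non-increasing. It is therefore the profile of a disjoint union $G_1$ of stars in which each center receives all its edges. Since $\pi_1>\pi_\ell$ for $\ell\ge2$, this is the profile of every cheapest assignment of $G_1$.

The graph $G=G_0+G_1$ is a cograph of polynomial size. Each of its assignments satisfies
$$\langle\mathbf p,\mathbf t\rangle\ge\langle\mathbf p,\mathbf t^0\rangle+\langle\mathbf p,\mathbf p-\mathbf t^0\rangle=\|\mathbf p\|^2.$$
By Lemma 4 and (7), we have $2SL^*(G)\le|E(G)|+\|\mathbf p\|^2$ if and only if some assignment has profile $\mathbf p$.

A partition of $X$ gives such an assignment: switch on exactly the gadgets of its triples. Conversely, an assignment with profile $\mathbf p$ is cheapest on every component. So each gadget is on or off, and $G_0$ has profile $\mathbf t^0$. For each $x$, exactly one node of $G_0$ then has load $s(x)+b$. This load exceeds $q+1$ and occurs only at a center of $x$ in a gadget that is on. Hence the triples of these gadgets partition $X$. ∎

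### 3.4 Complements of bipartite graphs

For an order of the nodes of a graph $J$, let $a_i$ be the number of edges among the first $i$ nodes. Let $D(J)$ be the maximum of $\sum_ia_i$ over all orders. The value of a labeling is the sum, over all $i$, of the number of edges among its last $i$ nodes. So for an $n$-node graph $G$ with complement $\overline G$,
$$SL^*(G)=\binom{n+1}3-D(\overline G).\tag{9}$$
This passage to the complement is also used in [8].

**Theorem 5.** *The $S$-LP is NP-hard on complements of bipartite graphs without 4-cycles. These graphs are $3P_1$-free and $2P_2$-free.*

*Proof.* Adding an isolated node does not change $SL^*$. By (9) and Theorem 4, computing $D(J)$ is therefore NP-hard even if $J$ has a node adjacent to all others. Moving this node to the front of an order decreases no $a_i$.

Let $J$ have $n$ nodes and $m$ edges, and obtain $J'$ by subdividing each edge once. Then $J'$ is bipartite and has no 4-cycle. By (9), it suffices to show that $D(J')-2D(J)$ is an explicit function of $n$ and $m$.

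Take an order $v_1,\dots,v_n$ of $J$ that starts with the universal node. The numbers $c_i=a_i-i+1$ are non-decreasing, with $c_1=0$ and $c_n=m-n+1$. For $1\le j\le c_n$, let $i(j)=\min\{i:c_i\ge j\}$.

The corresponding *canonical* order of $J'$ starts with $v_1$. For $i=2,\dots,n$, it continues with one subdivision node between $v_i$ and an earlier node, then $v_i$, and then the other such subdivision nodes. Define the *excess* of the first $k$ nodes as the number of edges among them minus $(k-1)$. In the canonical order, the excess is non-negative and non-decreasing, and it reaches $j$ at position $2i(j)-1+j$.

Now take any order of $J'$. Restrict it to $V(J)$, move the universal node to the front, and define $a_i$, $c_i$ and $i(j)$ from the result. Suppose the first $k$ nodes of the given order have excess $j\ge1$. Let them include $i$ nodes of $J$, and $s$ subdivision nodes with both neighbors among these $i$ nodes.

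They induce at most $k-i+s$ edges, so $j\le s-i+1$. Clearly $i\ge1$ and $s\le a_i$, which gives $c_i\ge j$. Hence $k\ge i+s\ge2i(j)-1+j$. The canonical order thus has at least the same excess at every position.

It follows that some canonical order is optimal. The sum of its excesses is
$$\sum_{j=1}^{c_n}\big(n+m+2-j-2i(j)\big),\qquad\text{where}\quad\sum_{j=1}^{c_n}i(j)=(n+1)c_n-\sum_{i=1}^nc_i.$$
This equals $2\sum_ia_i$ plus an explicit function of $n$ and $m$. ∎

## 4. Classifying graph classes

**Theorem 6.** *Let $H$ be a fixed graph. On $H$-free graphs, the $S$-LP*

1. *is solvable in polynomial time if $H$ is an induced subgraph of $P_3$ or of $P_1+P_2$;*
2. *is NP-hard and has an EPTAS if $H$ is any other disjoint union of paths;*
3. *is APX-hard if $H$ is not a disjoint union of paths.*

*Proof.* (1) A $P_3$-free graph is a disjoint union of cliques. All its labelings induce the same profile, so the proof of Lemma 4 yields an optimal labeling.

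The complement of a $(P_1+P_2)$-free graph is a disjoint union of cliques. Listing these cliques by non-increasing size maximizes every $a_i$ simultaneously, by convexity of $\binom x2$. The reverse order is an optimal labeling by (9).

(2) The graph $H$ is an induced subgraph of some $P_t$. A graph with $P_t$ as an induced minor also has an induced $P_t$. Indeed, within the union of the $t$ contracted sets, a shortest path from the first set to the last is induced and meets all of them. So the $H$-free graphs exclude an induced minor, and Theorem 1 applies.

If $H$ has three pairwise non-adjacent nodes, Theorem 5 gives NP-hardness. Otherwise $H$ has at most four nodes, and the only cases not covered by (1) are $2P_2$ and $P_4$. These follow from Theorems 5 and 4.

(3) If $H$ has a cycle, the graphs of Theorem 2 are $H$-free for large $k$. Otherwise $H$ is a forest with a node of degree at least three, and it contains an induced $K_{1,3}$. Line graphs are then $H$-free, and Theorem 3 applies. ∎

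**Theorem 7.** *Let $\mathcal C$ be a class of graphs that is*

- *(a) closed under induced minors, or*
- *(b) closed under topological minors, or*
- *(c) defined by finitely many forbidden subgraphs, or*
- *(d) defined by one forbidden induced subgraph.*

*If $\mathcal C$ excludes an induced minor, the $S$-LP has an EPTAS on $\mathcal C$. Otherwise it is APX-hard on $\mathcal C$.*

*Proof.* The first statement is Theorem 1. For the second, suppose that every graph is an induced minor of a member of $\mathcal C$. A subcubic minor is always a topological minor. Hence every subcubic graph is a topological minor of a member of $\mathcal C$.

In case (a), $\mathcal C$ contains all graphs. In case (b), it contains all subcubic graphs. Theorem 2 applies in both cases.

In case (c), suppose that each component of some forbidden graph $H$ is a path or a subdivision of $K_{1,3}$. Then $H$ is subcubic, and every subdivision of $H$ contains $H$ as a subgraph. So a member of $\mathcal C$ contains $H$, a contradiction.

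Each forbidden graph therefore has a cycle, a node of degree at least four, or two nodes of degree three in one component. For large $k$, none of these finitely many graphs is a subgraph of a graph from Theorem 2. Thus $\mathcal C$ contains all graphs from Theorem 2 for this $k$.

In case (d), the proof of Theorem 6(2) shows that the forbidden graph is not a disjoint union of paths. Theorem 6(3) applies. ∎

## 5. Conclusions

We gave an EPTAS for the $S$-labeling problem on every class that excludes an induced minor. Unless P = NP, no other class in the four families of Theorem 7 has a polynomial-time approximation scheme. For $H$-free graphs we also determined the exact complexity. The optimum is an integer below $|V|^3$, so on the NP-hard classes, such as planar graphs and cographs, a fully polynomial scheme would imply P = NP.

Several questions are not settled here:

i) The function $f(\varepsilon)$ in Theorem 1 is far too large for practical use. Can it be made singly exponential in a polynomial of $1/\varepsilon$?

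ii) Theorem 7 does not cover classes with several forbidden induced subgraphs. Which of them admit an approximation scheme?

iii) Bipartite graphs, which were singled out in [21], exclude no induced minor and belong to none of our four families. Do they admit an approximation scheme?

## References

[1] N. Alon. Eigenvalues and expanders. *Combinatorica* 6, 1986.

[2] S. Aute, F. Panolan. Parameterized algorithms for minimum sum vertex cover. *Theoretical Computer Science* 1029, 2025.

[3] S. Aute, N. Köhler, F. Panolan. Parameterized algorithms for minimum sum vertex cover on dense graphs. arXiv:2611.34312, 2026.

[4] N. Bansal, J. Batra, M. Farhadi, P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. *SODA*, 2021.

[5] A. Biniaz, J.-L. De Carufel, A. Maheshwari, S. Odak, M. Smid. Minimum sum vertex cover via minimum vertex cover. arXiv:2609.27117, 2026.

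[6] M. Chlebík, J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science* 354, 2006.

[7] D. Dellamonica, S. Kalyanasundaram, D. Martin, V. Rödl, A. Shapira. A deterministic algorithm for the Frieze–Kannan regularity lemma. *SIAM Journal on Discrete Mathematics* 26, 2012.

[8] M. Farhadi, S. Gupta, S. Sun, P. Tetali, M. Wigal. Hardness and approximation of submodular minimum linear ordering problems. *Mathematical Programming*, 2024.

[9] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* 45, 1998.

[10] U. Feige, L. Lovász, P. Tetali. Approximating min sum set cover. *Algorithmica* 40, 2004.

[11] G. Fertin, I. Rusu, S. Vialette. The $S$-labeling problem: An algorithmic tour. *Discrete Applied Mathematics* 246, 2018.

[12] A. Frieze, M. Clarke. Approximation algorithms for the $m$-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses. *European Journal of Operational Research* 15, 1984.

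[13] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[14] H. Hulett, T. Will, G. Woeginger. Multigraph realizations of degree sequences: Maximization is easy, minimization is hard. *Operations Research Letters* 36, 2008.

[15] T. Korhonen, D. Lokshtanov. Induced-minor-free graphs: Separator theorem, subexponential algorithms, and improved hardness of recognition. *SODA*, 2024. arXiv:2308.04795.

[16] R. Lipton, R. Tarjan. Applications of a planar separator theorem. *SIAM Journal on Computing* 9, 1980.

[17] D. Lokshtanov, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. Vertex deletion on $H$-induced-minor-free graphs: Subexponential FPT algorithms and approximation schemes. arXiv:2611.09071, 2026.

[18] D. Marx. Complexity results for minimum sum edge coloring. *Discrete Applied Mathematics* 157, 2009.

[19] C. Rasmussen. On efficient construction of minimum-sum vertex covers. *Graph Theory Notes of New York* LII, 2007.

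[20] M. Romero, M. Wrochna, S. Živný. Pliability and approximating Max-CSPs. *Journal of the ACM* 70, 2023.

[21] M. Sinnl. Algorithmic expedients for the $S$-labeling problem. *Computers & Operations Research*, 2019. doi:10.1016/j.cor.2019.04.014.

[22] R. Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. *SODA*, 2014. arXiv:1307.4289.

[23] A. Stanković. Some results on approximability of minimum sum vertex cover. arXiv:2212.11882.

[24] S. Vialette. Packing of $(0,1)$-matrices. *RAIRO – Theoretical Informatics and Applications* 40, 2006.
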